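\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Guess}{Guess}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Pseudorandomness From Exponential Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels come from a small alphabet, hardness of prediction is equivalent to pseudoentropy, and Gopalan, Prabhakaran and Tankala (2026) recently gave an exact form of this equivalence. We study the large-alphabet case for which pseudoentropy was introduced, in which the label is the preimage of a one-way function. Here the known conversions are lossy. A general function that takes time $2^{cn}$ to invert is only known to give a pseudorandom generator of security $2^{\Omega(\sqrt s)}$ on $s$-bit seeds. We prove that a loss of this kind is unavoidable, and we determine it. For every $0<c<1/2$, the best security that a relativizing construction can guarantee is
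\[
    2^{\Theta(\sqrt{s\log s})}.
\]
In more detail:
\begin{itemize}
\item A black-box generator that makes $q$ adaptive calls to an $n$-bit one-way function and has error $\eps\ge 2^{-n}$ needs a seed of length $\Omega(n\log(1/\eps)/\log q)$, even if the function is exponentially hard.
\item Relative to an oracle, exponentially hard one-way functions exist and exponentially secure pseudorandom generators do not.
\item A seed of length $O(n^2/\log n)$ suffices for security $2^{\Omega(n)}$. This improves the bound of Haitner, Harnik and Reingold (2006) and matches the lower bound. The exponent $1/2$ is also sharp when inverters are charged by queries.
\end{itemize}
The lower bound uses convex duality between distinguishers that are useless for inversion and random processes that mask the oracle.
\end{abstract}

\tableofcontents

\section{Introduction}

How much pseudorandomness can be drawn from a function that is very hard to invert? Call a polynomial-time, length-preserving function $f$ \emph{$2^{cn}$-hard} if every algorithm running in time $T$ inverts it on a random $n$-bit input with probability at most $T2^{-cn}$, for all large $n$. Say that a generator $G:\bits^s\to\bits^{s+1}$ has \emph{security} $2^\sigma$ if no algorithm running in time $2^\sigma$ tells its output from uniform with advantage $2^{-\sigma}$.

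One would hope that exponential hardness gives exponential security, $\sigma=\Omega(s)$. This is true when $f$ is a permutation \cite{GL89}. For general $f$, the best known result loses a square root.

\begin{theorem}[Quadratic Seed \cite{HHR06}]
\label{thm:hhr}
For every $c>0$, a $2^{cn}$-hard function gives a generator with seed length $s=O(n^2)$ and security $2^{\Omega(n)}=2^{\Omega(\sqrt s)}$.
\end{theorem}

\paragraph{From Prediction to Inversion.}
Nothing like this loss appears when the hard task is to predict a short label. Gopalan, Prabhakaran and Tankala \cite{GPT26}, building on \cite{Imp95,VZ12}, show that the best regularized loss of a predictor equals the best fidelity of a \emph{masking channel}, a noise process that makes the label look uniform. They give a parallel identity for pseudoentropy. Their tests assign a score to every possible label, so these identities speak about efficient computation when there are few labels.

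In inversion there are $2^n$ possible labels. Known generators handle them by running many independent copies of $f$, and this is what lengthens the seed. Whether such a blow-up is necessary is a basic question left by \cite{HILL99}. Holenstein and Sinha \cite{HS12} ask for the minimum seed length of a black-box construction. We answer their question for exponential hardness and exponential security.

\paragraph{Our Contributions.}
\begin{enumerate}[(1)]
\item \textbf{(Sections~\ref{sec:intro-lower} and~\ref{sec:finite})} We prove a seed length lower bound for arbitrary black-box generators. The calls may be adaptive and may have different lengths.
\item \textbf{(Sections~\ref{sec:intro-oracle} and~\ref{sec:oracle})} We separate exponential hardness from exponential pseudorandomness relative to an oracle.
\item \textbf{(Sections~\ref{sec:intro-upper} and~\ref{sec:upper})} We give a generator that matches the lower bound up to a constant factor.
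\item \textbf{(Sections~\ref{sec:intro-method}, \ref{sec:framework} and~\ref{sec:tests})} We develop a way to obtain the attacking oracle from convex duality, without describing it explicitly.
\end{enumerate}

\subsection{A Lower Bound on the Seed}
\label{sec:intro-lower}

Our main result supplies a function $f$ together with an oracle $B$ that breaks the generator and leaves $f$ exponentially hard. All logarithms are in base $2$.

\begin{theorem}[Hardness vs Pseudorandomness]
\label{thm:main}
For every $c\in(0,1/2)$ there is a constant $C$ with the following property. Let $2\le k\le s\le q$ be integers with $k^2\ge Cs\log q$. Let $G^f:\bits^s\to\bits^{s+1}$ make at most $q$ calls, each of length at most $q$, to a length-preserving function $f$. Then there is a random pair of oracles $(f,B)$ such that:
\begin{itemize}
\item \textbf{(One-Way)} For all $n,T\ge1$, every algorithm that makes $T$ queries to $f$ and $B$ inverts $f$ on a random $n$-bit input with probability at most $6T2^{-cn}$.
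\item \textbf{(Not Pseudorandom)} There is a distinguisher for $G^f$ with advantage at least $q^{-Cs/k}$. It reads $f$ on all inputs shorter than $k$, evaluates $G^f$ at most $Cs$ times, and queries $B$ once.
\end{itemize}
Both quantities are averaged over $(f,B)$. If $G$ makes no call shorter than $k$, the distinguisher need not read the short inputs.
\end{theorem}

For generators that use a single input length, this gives the following tradeoff.

\begin{corollary}[Seed Length]
\label{cor:seed}
Let $G^f$ have seed length $s$ and make at most $q$ calls, all of length $n$, where $2\le n\le s\le q$. Suppose that a reduction making $T\le2^{n/5}$ queries inverts every $f$ with probability at least $1/T$ whenever it is given a distinguisher for $G^f$ with advantage at least $\eps$. Then
\[
    s=\Omega\Bigl(\frac{n\cdot\min\{n,\log(1/\eps)\}}{\log q}\Bigr).
\]
\end{corollary}

With polynomially many calls, exponentially small error therefore needs $s=\Omega(n^2/\log n)$.

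\subsection{An Oracle Separation}
\label{sec:intro-oracle}

Taking $k=\Theta(\sqrt{s\log q})$ balances the distinguisher's time against its advantage. We can do this for all generators at once.

\begin{theorem}[Separation]
\label{thm:oracle}
For every $c\in(0,1/2)$ there is an oracle relative to which a $2^{cn}$-hard function exists, but every polynomial-time generator is distinguished from uniform in time $2^{O(\sqrt{s\log s})}$ with advantage $2^{-O(\sqrt{s\log s})}$, for infinitely many seed lengths $s$.
\end{theorem}

The same bound applies to pseudorandom functions with $s$-bit keys, since they give generators with $s$-bit seeds.

\subsection{Matching Generators}
\label{sec:intro-upper}

The logarithm in Theorem~\ref{thm:oracle} cannot be removed.

\begin{theorem}[Optimal Generator]
\label{thm:upper}
For every $c>0$, a $2^{cn}$-hard function gives a generator with seed length $s=O(n^2/\log n)$ and security $2^{\Omega(n)}=2^{\Omega(\sqrt{s\log s})}$. The construction and its proof relativize.
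\end{theorem}

The restriction on $c$ is needed too. Above $1/2$, a standard hashing construction works.

\begin{theorem}[Threshold]
\label{thm:threshold}
There is a generator with seed length $O(n)$ and one call to $f$, of length $n$, for which a distinguisher with advantage $\eps$ yields an inverter whose ratio of queries to success probability is $O(n2^{n/2}/\eps^3)$. In particular, Theorem~\ref{thm:main} fails for every $c>1/2$.
\end{theorem}

\begin{remark}
The inverter in Theorem~\ref{thm:threshold} is efficient in queries only. In our lower bounds, inverters receive no advice that depends on the oracle. We do not determine the optimal seed length for functions that are only polynomially hard, where the best upper bound is $\widetilde O(n^3)$ \cite{VZ12}.
\end{remark}

\subsection{Masking the Oracle}
\label{sec:intro-method}

Our $f$ is a random function, except that a $1/\poly(q)$ fraction of its inputs are \emph{degenerate}. Their outputs consist of one of a few prefixes followed by $cn$ random bits. The oracle $B$ knows the prefixes and the underlying random function, but not which inputs are degenerate. It bets that the degenerate calls of $G$ occur at a particular set $S$ of positions. The bet wins with probability $q^{-O(|S|)}$, so we want $|S|=O(s/n)$.

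To keep $f$ hard, $B$ must be \emph{stable}: it should almost never notice when a random input is reprogrammed to a chosen output. By duality, if no stable test works, then a random sequence of such reprogrammings and their reversals erases every seed that explains the generator's output. Some step of this sequence destroys a call made by the true seed, and the input of that call is then very hard to guess. We add its position to $S$. This makes the computation about $(1-c)n$ bits harder to guess, while the random suffix adds only $cn$ bits to its description. When $c<1/2$, this can happen only $O(s/n)$ times.

The difficulty is to add up these gains, because each one holds for a different modified oracle. Combining them reveals information that spoils the randomness of earlier steps. We repair the damage by publishing a random set that contains the spoiled inputs and avoids the true computation. Each repair costs only $O(\log q)$ bits, which is what makes the bound tight.

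\subsection{Related Work}

\paragraph{Generators From One-Way Functions.}
The first general construction is due to H\aa stad, Impagliazzo, Levin and Luby \cite{HILL99}. Next-block pseudoentropy reduced the seed to $\widetilde O(n^4)$ \cite{HRV10} and then to $\widetilde O(n^3)$ \cite{VZ12}. Holenstein \cite{Hol06} showed that exponential hardness permits shorter seeds, and Theorem~\ref{thm:hhr} improved his bound. Our generator uses the randomized iterate of \cite{GKL93} and the collision argument of \cite{HHR06}. What we add is a choice of the number of iterations that makes each copy fail with polynomially small probability.

\paragraph{Black-Box Lower Bounds.}
Gennaro, Gertner, Katz and Trevisan \cite{GGKT05} bound the number of calls in terms of the stretch. The closest work is \cite{HS12}, which proves that $\Omega(n/\log n)$ calls are needed for one bit of stretch. That bound becomes a constant for exponentially hard functions. We take two ideas from it: degenerate functions whose image is known to the attacker, and the analysis of an attacking oracle by reprogramming one random input. The second idea goes back to \cite{Sim98,HH09}. Lower bounds are also known for entropy flattening \cite{CGVZ18} and for a class of non-adaptive hardness amplifiers \cite{BCKR21}. To our knowledge, no earlier result excludes a linear-seed, exponentially secure generator built from an exponentially hard function.

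\paragraph{Hardness and Duality.}
Minimax arguments have linked hardness to pseudorandomness since the hardcore lemma \cite{Imp95}. From \cite{GPT26} we borrow the view that the object dual to a class of tests is a noise process that hides structure. Our process acts on the oracle instead of the label. We do not use their theorems.

\subsection{AI Methodology}

The results and the text of this paper were produced by an AI model. The proofs have not been machine-checked.

\section{Preliminaries}

This section collects the facts about information (Section~\ref{sec:prelim-info}) and hashing (Section~\ref{sec:prelim-hash}) that we use. We write $a_+=\max\{a,0\}$, and $P\le KQ$ means that the inequality holds at every point.

\subsection{Guessing and Information}
\label{sec:prelim-info}

For discrete random variables $\tau$ and $Z$, let
\[
    \Guess(\tau\mid Z)=\sum_z\max_{\tau_0}\Pr[\tau=\tau_0,\ Z=z].
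\]
This is the best probability of guessing $\tau$ from $Z$. Replacing $Z$ by a function of $Z$ does not increase it. If $P(\tau,Z,W)\le K\,P'(\tau,Z)\,Q(W)$ for distributions $P,P',Q$, then
\begin{equation}
\label{eq:guess}
    \Guess_P(\tau\mid Z,W)\le K\,\Guess_{P'}(\tau\mid Z).
\end{equation}

The next lemma says that a bounded change of measure cannot make many symbols of a sequence much more likely. It follows from the chain rule, and we prove it in Appendix~\ref{sec:calc}.

\begin{lemma}[Change of Measure]
\label{lem:change}
Let $P\le2^KQ$ be distributions on sequences $(Z_1,Z_2,\dots)$ of discrete symbols, and let $\rho_i=P[Z_i\mid Z_{<i}]/Q[Z_i\mid Z_{<i}]$. Then $\E_P\sum_i(\log\rho_i-2)_+\le K$.
\end{lemma}

\subsection{Hashing}
\label{sec:prelim-hash}

All hash functions are drawn from pairwise independent families with descriptions of linear length.

\begin{lemma}[Leftover Hash Lemma \cite{HILL99}]
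\label{lem:lhl}
Let $Z$ follow a measure $\nu$ of mass at most $1$, and let $h$ be a random hash function with $d$ output bits. The measure of $(h,h(Z))$ is within $\ell_1$ distance $\sqrt{2^d\sum_z\nu(z)^2}$ of the uniform measure of the same mass.
\end{lemma}

\begin{lemma}[Goldreich--Levin \cite{GL89}]
\label{lem:gl}
Let $R$ be a random $d\times n$ Toeplitz matrix over $\mathbb F_2$, and let $z\in\bits^d$ be uniform. Given $\eps$ and oracle access to a test $D$, an algorithm running in time $\poly(n,2^d,1/\eps)$ outputs any given $x$ with $|\E D(R,Rx)-\E D(R,z)|\ge\eps$ with probability at least $1/\poly(n,2^d,1/\eps)$.
\end{lemma}

\section{A General Framework}
\label{sec:framework}

This section defines stable tests and the random processes dual to them. The following conventions hold here and in Section~\ref{sec:tests}. Fix $c\in(0,1/2)$ and put
\[
    \gamma=(1-2c)/100,\qquad \ell(n)=\lceil cn\rceil.
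\]
Let $2\le k\le s\le q$ and $k^2\ge Cs\log q$, where $C$ is large in terms of $\gamma$. Then $k\ge C\log q$, so terms of order $\log q$ are absorbed by small multiples of $\gamma k$.

Let $\X$ be the set of strings with length in $[k,q]$, and let $\F$ be the set of length-preserving functions on $\X$. For $|x|=|y|$, the function $g[x\to y]$ is $g$ with its value at $x$ set to $y$. Let $G$ be a deterministic oracle algorithm from $\bits^s$ to $\bits^m$ that makes at most $q$ calls, all distinct and all in $\X$.

\subsection{Stable Tests}

A \emph{transcript} $\tau$ consists of a seed and the answers $y_1,y_2,\dots$ in one run of $G$. It determines the calls $x_1,x_2,\dots$ and the output $w$.

\begin{definition}[Patterns]
A \emph{pattern} $S$ is a set of positions $j\in[q]$, each with a length $n_j\in[k,q]$. Write $\|S\|=\sum_{j\in S}n_j$ and $\ell(S)=\sum_{j\in S}\ell(n_j)$. A transcript \emph{fits} $S$ if, for each $j\in S$, it has a $j$th call and $|x_j|=n_j$. For such a transcript:
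\begin{itemize}
\item its \emph{support} is the set $\{x_j:j\notin S\}$;
\item its \emph{view} $u_S(\tau)$ consists of $w$ and, for each $j\in S$, the first $n_j-\ell(n_j)$ bits of $y_j$.
\end{itemize}
\end{definition}

\begin{definition}[States and Solutions]
A \emph{state} is a pair $\omega=(g,u)$, where $g\in\F$ and $u$ is a string of the length of a view. We write $\omega[x\to y]=(g[x\to y],u)$. A \emph{solution} of $\omega$ is a transcript that fits $S$, has view $u$, and satisfies $g(x_j)=y_j$ for all $j\notin S$. Let $M_S(\omega)$ be the number of solutions. The state is \emph{dead} if $M_S(\omega)=0$, and \emph{live} otherwise.
\end{definition}

Given $g$ and the prefixes in $u$, a solution is determined by its seed and its hidden suffixes. Thus
\begin{equation}
\label{eq:count}
    M_S(\omega)\le2^{s+\ell(S)}.
\end{equation}
For the same reason, once $g$ and the prefixes are fixed, at most $2^{s+\ell(S)}$ outputs $w$ give a live state.

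The \emph{planted measure} $P_S$ gives mass $2^{-s-\|S\|}/|\F|$ to each pair $(f,\tau)$ such that $\tau$ is a solution of $(f,u_S(\tau))$. It describes a run of $G$ on a random function in which the calls in $S$ get independent uniform answers. Runs that do not fit $S$ are discarded, so its total mass is at most $1$.

\begin{definition}[Stable Test]
A \emph{test} for $S$ is a function $b$ from states to $[0,1]$ that vanishes on dead states. It is \emph{stable} if for every state $\omega$ and every $y\in\X$,
\[
    \E_{x\in\bits^{|y|}}\bigl|b(\omega[x\to y])-b(\omega)\bigr|\le2^{-c|y|}.
\]
Its \emph{value} is $\sum_{f,\tau}P_S(f,\tau)\,b(f,u_S(\tau))$.
\end{definition}

\subsection{Fresh Paths}

\begin{definition}[Paths]
A \emph{path} $\pi$ is a finite sequence $g_0,\dots,g_T\in\F$ together with a description of each step. Step $i$ has an \emph{input} $x_i\in\X$, of some length $n_i$, and a \emph{header}. The header consists of a direction, a label $y_i\in\bits^{n_i}$, and a \emph{grade} $e_i\in\{0,\dots,n_i\}$. We require
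\[
    g_i=g_{i-1}[x_i\to y_i]\ \text{ for an \emph{up} step},\qquad
    g_{i-1}=g_i[x_i\to y_i]\ \text{ for a \emph{down} step}.
\]
Reversing a path exchanges the two directions. The \emph{weight} of $\pi$ is $\wt(\pi)=\sum_i2^{(1-c)n_i-e_i}$.
\end{definition}

A grade is a claim that the input has $e_i$ bits of entropy. For an up step the claim is made given the past, and for a down step it is made given the future. We now measure how badly these claims fail.

Let $\pi$ be a random path, jointly distributed with some \emph{public data} $z$ that includes a set $N\subseteq\X$ of \emph{flagged} inputs. The \emph{context} of an up step $i$ consists of $z$, the part of the path ending at $g_{i-1}$, and the step's header. The context of a down step $i$ consists of $z$, the part of the path starting at $g_i$, and the step's header. A given context $\kappa$ occurs at most once in a path. Write $\Pr[\kappa]$ for the probability that it occurs, and $\Pr[\kappa,x]$ for the probability that it occurs with input $x$.

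\begin{definition}[Freshness]
If step $i$ has context $\kappa$, let $p_i=\Pr[\kappa,x_i]/\Pr[\kappa]$. The \emph{surplus} of the step is $e_i+\log p_i$. The \emph{excess} of the path at level $t$ is
\[
    \exc_t(\pi)=\sum_{i\,:\,x_i\notin N}(e_i+\log p_i-t)_+.
\]
The path is \emph{$t$-fresh given $z$} if $\E\wt(\pi)\le2^t$ and $\E\exc_t(\pi)\le\gamma k$.
\end{definition}

Freshness is preserved by reversing the path and by increasing $t$.

\begin{remark}[Forgetting]
\label{rmk:forget}
Writing $e(\kappa)$ for the grade in $\kappa$, we have
\[
    \E\exc_t(\pi)=\sum_\kappa\sum_{x\notin N}\Pr[\kappa,x]\Bigl(e(\kappa)-t+\log\frac{\Pr[\kappa,x]}{\Pr[\kappa]}\Bigr)_+.
\]
The function $(A,A')\mapsto A(a+\log(A/A'))_+$ is convex and homogeneous, and hence subadditive. Splitting each context into finer events can therefore only increase the sum. So we may bound the expected excess by computing it with more informative contexts.
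\end{remark}

\subsection{Duality}

\begin{theorem}[Tests vs Paths]
\label{thm:duality}
For every pattern $S$ and every distribution $p$ on live states, at least one of the following holds.
\begin{itemize}
\item \textbf{(Test Case)} Some stable test has $\E_{\omega\sim p}b(\omega)>1/10$.
\item \textbf{(Masking Case)} There is a randomized rule that, given $(g,u)\sim p$, outputs a path starting at $g$. The path is $0$-fresh given $z=(u,\emptyset)$. With probability at least $1/2$, it ends at a function $g'$ such that $(g',u)$ is dead.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose the first case fails. A \emph{flow} sends a real amount $\phi(\omega,y,x)$ from $\omega$ to $\omega[x\to y]$. We regard a positive amount as an up arc, and a negative amount as a down arc in the opposite direction carrying $|\phi(\omega,y,x)|$. In both cases we call $\omega$ the arc's \emph{anchor}. Let $\mathrm{in}(\omega)$ and $\mathrm{out}(\omega)$ be the total amounts entering and leaving $\omega$. Define
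\[
    \cost(\phi)=\sum_{\omega,y}2^{(1-c)|y|}\max_x|\phi(\omega,y,x)|,
\]
\[
    L(b,\phi)=\cost(\phi)+\sum_\omega b(\omega)\bigl(p(\omega)+\mathrm{in}(\omega)-\mathrm{out}(\omega)\bigr).
\]
The last sum equals $\E_pb+\sum_{\omega,y,x}\phi(\omega,y,x)\,(b(\omega[x\to y])-b(\omega))$. By the duality of $\ell_1$ and $\ell_\infty$, the infimum of $L(b,\phi)$ over $\phi$ is $\E_pb$ if the test $b$ is stable, and $-\infty$ otherwise. Tests form a compact convex set, and $L$ is affine in $b$ and convex in $\phi$. The minimax theorem therefore gives a flow with $\max_bL(b,\phi)\le1/8$. That is,
\[
    \cost(\phi)+\sum_{\omega\text{ live}}\delta(\omega)\le\frac18,
    \qquad\text{where }\delta=(p+\mathrm{in}-\mathrm{out})_+.
\]

Let $V=\mathrm{out}+\delta$, so that $V\ge p+\mathrm{in}$. Start a walk at $\omega\sim p$. At a live state $\omega$, follow each outgoing arc with probability equal to its amount divided by $V(\omega)$, and stop with the remaining probability. At a dead state, stop. By induction on time, the expected number of visits to a live state $\omega$ is at most $V(\omega)$. Hence the walk stops almost surely, and it stops at a live state with probability at most $1/8$. Also, the expected number of uses of each arc is at most its amount.

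Fix a direction, an anchor $\omega$ and a label $y$, and let $U(x)$ be the expected number of uses of the corresponding arc with input $x$. Given any context with this direction, anchor and label, the input is distributed in proportion to $U$. For up steps this is the Markov property. For down steps it holds because the probability that the walk ends with this arc followed by a given suffix is $U(x)$ times the probability of that suffix from $\omega$.

Give such a step the grade $e=\lfloor\log(\sum_xU(x)/\max_xU(x))\rfloor$. Grades are determined by the rest of the data, so they add no information to contexts. Every surplus is at most $0$. Moreover $2^{-e}\sum_xU(x)\le2\max_x|\phi(\omega,y,x)|$. Summing over anchors, labels and both directions gives $\E\wt\le4\cost(\phi)\le1$.
\end{proof}

\section{Stable Tests From Short Seeds}
\label{sec:tests}

In this section we show that the masking case cannot hold for all small patterns.

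\begin{theorem}[Existence of Stable Tests]
\label{thm:tests}
There is a pattern $S$ with $\|S\|\le s/\gamma$ that has a stable test of value at least $(32q^2)^{-|S|}/40$.
\end{theorem}

We will grow $S$ one position at a time. Along the way we keep a path that leads from a planted function to a function in which the transcript is hard to guess.

\begin{definition}[History]
An \emph{$(S,\alpha,h,t)$-history} is a random tuple $(f,\tau,N,\pi)$ with the following properties, where $z=(u_S(\tau),N)$ and $g$ is the last function of $\pi$.
\begin{itemize}
\item \textbf{(Planted)} The law of $(f,\tau)$ is at most $P_S/\alpha$.
\item \textbf{(Intact)} The first function of $\pi$ agrees with $f$ outside $N$. The support of $\tau$ contains no element of $N$ and no input of a step of $\pi$.
\item \textbf{(Hidden)} $\Guess(\tau\mid z,g)\le2^{-h}$.
\item \textbf{(Fresh)} $\pi$ is $t$-fresh given $z$.
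\end{itemize}
\end{definition}

In a history, $\tau$ is a solution of $(g,u_S(\tau))$. So \eqref{eq:count} gives
\begin{equation}
\label{eq:ceiling}
    h\le s+\ell(S).
\end{equation}

\begin{definition}[Probe]
A \emph{probe} for an $(S,\alpha,h,t)$-history is a random path $\pi'$ that starts at $g$, is independent of the history given $(z,g)$, and is $t$-fresh given $z$. With probability at least $1/2$ it must contain a \emph{hit}, meaning a step whose input lies in the support of $\tau$.
\end{definition}

The proof has two parts. The first finds a probe, and the second uses it to enlarge the pattern.

\subsection{Finding a Probe}

\begin{lemma}
\label{lem:probe}
Suppose there is an $(S,\alpha,h,t)$-history, and every stable test for $S$ has value at most $\alpha/40$. Then either this history has a probe, or some $(S,\alpha/4,h-2,0)$-history has a probe.
\end{lemma}

\begin{proof}
Let $(\bar f,\bar\tau,N,\bar\pi)$ be a second copy of the history, drawn independently given $(z,g)$. The reversal of $\bar\pi$ starts at $g$ and is $t$-fresh given $z$. If it contains a hit with probability at least $1/2$, it is a probe.

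Suppose it does not, and write $u=u_S(\tau)=u_S(\bar\tau)$. When there is no hit, the first function of $\bar\pi$ agrees with $g$ on the support of $\tau$. This support avoids $N$, so $\tau$ is then a solution of $(\bar f,u)$. One way to guess $\tau$ from $(z,g)$ is to draw the copy and output a random solution of $(\bar f,u)$. Therefore
\[
    \Pr\bigl[\text{no hit and }M_S(\bar f,u)<2^{h-2}\bigr]\le2^{h-2}\,\Guess(\tau\mid z,g)\le\frac14.
\]
It follows that $M_S(\bar f,u)\ge2^{h-2}$ with probability at least $1/4$. By the planted property of the copy, the event $M_S(f,u_S(\tau))\ge2^{h-2}$ has mass at least $\alpha/4$ under $P_S$.

Now start again. Draw $(f,\tau)$ from $P_S$ conditioned on this event, let $N=\emptyset$, and let $\pi$ be the path with no steps at $f$. Given $(f,u_S(\tau))$, the transcript is a uniformly random solution. So this is an $(S,\alpha/4,h-2,0)$-history. Let $p$ be the law of $(f,u_S(\tau))$. Every stable test has $\E_pb\le1/10$, so the masking case of Theorem~\ref{thm:duality} holds. A path that ends in a dead state must contain a hit, and so the resulting path is a probe.
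\end{proof}

\subsection{Enlarging the Pattern}

\begin{lemma}
\label{lem:extend}
Suppose an $(S,\alpha,h,t)$-history with $0\le t\le\gamma k$ has a probe. Then there is an $(S',\alpha',h',t')$-history in which $S'$ is $S$ with one new position, of some length $n$, and
\[
    \alpha'=\frac{\alpha}{8q^2},\qquad
    h'=h+(1-c)n-36\gamma k,\qquad
    t'=t+\frac{200\,n\log q}{\gamma k}.
\]
\end{lemma}

\begin{proof}
Let $\pi'$ be the probe. We will follow it to its first hit, and then restore freshness by adding flags.

\paragraph{Step 1: The first hit.}
By Markov's inequality, each of the following fails with probability at most $1/16$:
\begin{enumerate}[(i)]
\item $\max_{\tau_0}\Pr[\tau=\tau_0\mid z,g]\le16\cdot2^{-h}$;
\item $\exc_t(\pi)+\exc_t(\pi')\le32\gamma k$;
\item $\wt(\pi)+\wt(\pi')\le2^{t+5}$.
\end{enumerate}
The same is true of a fourth condition:
\begin{enumerate}[(i),start=4]
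\item no up step of $\pi'$ with surplus at most $33\gamma k$ is a hit.
\end{enumerate}
Indeed, the context $\kappa$ of an up step of $\pi'$ contains $(z,g)$, so given $\kappa$ the step's input is independent of $\tau$. The support has at most $q$ elements. Hence (iv) fails with probability at most
\[
    \sum_\kappa\Pr[\kappa]\,q\,2^{33\gamma k-e(\kappa)}
    \le q\,2^{33\gamma k-(1-c)k}\,\E\wt(\pi')\le\frac1{16}.
\]

So with probability at least $1/4$ there is a hit and (i)--(iv) all hold. The input of the first hit is some $x_j$ in the support, and so it is not flagged. By (ii) its surplus is at most $33\gamma k$. By (iv) it is a down step. Its label is $y_j$, because the value at $x_j$ has not changed before this step.

Fix the most likely position $j$ and length $n=|x_j|$, and let $\mathcal E$ be the resulting event. Then $\Pr[\mathcal E]\ge1/(4q^2)$. Add $j$ to $S$, with length $n$, to get $S'$. Let $P_1$ be the law conditioned on $\mathcal E$. Let $\pi_1$ be $\pi$ followed by $\pi'$ up to and including the first hit. Let $g^*$ be its last function, and let $z_1=(u_{S'}(\tau),N)$.

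\paragraph{Step 2: The transcript is harder to guess.}
The context of the first hit in $\pi'$ determines $(z_1,g^*)$. Fix such a context $\kappa$ and a transcript $\tau_0$. Then
\[
    \Pr[\mathcal E,\ \text{the first hit has context }\kappa,\ \tau=\tau_0]
    \le\Pr[\kappa]\cdot2^{33\gamma k-e(\kappa)}\cdot16\cdot2^{-h}.
\]
To see this, note that $\kappa$ must occur with input equal to the $j$th call of $\tau_0$, and with surplus at most $33\gamma k$. Given $(z,\pi')$, the law of $\tau$ is its law given $(z,g)$, which is bounded by (i). Over contexts with labels of length $n$, the weight bound gives $\sum_\kappa\Pr[\kappa]2^{-e(\kappa)}\le2^{t-(1-c)n}$. Dividing by $\Pr[\mathcal E]$, we obtain
\begin{equation}
\label{eq:gain}
    \Guess_{P_1}(\tau\mid z_1,g^*)\le64q^2\cdot2^{-h-(1-c)n+34\gamma k}.
\end{equation}

\paragraph{Step 3: The new path has excess $O(n)$.}
Each step of length $n$ has weight at least $2^{-cn}$. By (iii), the two paths together have at most $2^{cn+t+5}\le2^n$ such steps. Let $W$ consist of the prefix of $y_j$ and two ranks of the first hit among these steps, one counted from the start of $\pi$ and one from the end of $\pi'$. It ranges over a set of size at most $2^{3n}$. Let $Q$ be the original law of $(z,\pi,\pi')$ together with an independent uniform $W$. As laws of $(z,W,\pi,\pi')$,
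\[
    P_1\le4q^2\,2^{3n}\,Q.
\]

Write this tuple as a sequence of symbols. First write $(z,W)$ and the first function of $\pi$. Then, for each step in turn, write its header, its input and the next function. Put a marker at the end of each of the two paths. The \emph{extended context} of an up step is the list of symbols before its input. Define extended contexts of down steps in the same way, writing $(z,W)$ and then both paths in reverse.

Under $Q$, the variable $W$ is independent of the rest, and the two paths are independent given $(z,g)$. So the $Q$-probability of a step's input given its extended context is the number $p_i$ attached to that step in its own path. Let $p_i'$ be the same conditional probability under $P_1$. Applying Lemma~\ref{lem:change} to both sequences gives
\[
    \E_{P_1}\sum_i\Bigl(\log\frac{p_i'}{p_i}-2\Bigr)_+\le2\bigl(3n+\log(4q^2)\bigr)\le7n.
\]
Also,
\begin{equation}
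\label{eq:split}
    (e_i+\log p_i'-t-2)_+\le(e_i+\log p_i-t)_++\Bigl(\log\frac{p_i'}{p_i}-2\Bigr)_+.
\end{equation}
Under $P_1$, an extended context determines $z_1$. Through the ranks in $W$, it also determines whether the step belongs to $\pi_1$ and, if so, its context in $\pi_1$. By (ii) and Remark~\ref{rmk:forget}, the excess of $\pi_1$ given $z_1$, computed under $P_1$, satisfies
\[
    \E_{P_1}\exc_{t+2}(\pi_1)\le32\gamma k+7n\le8n.
\]

\paragraph{Step 4: Flags restore freshness.}
Let $r=\lfloor\gamma k/(4\log q)\rfloor$ and $\theta=16n/r$. Then $\theta\le128n\log q/(\gamma k)$. Call a step of $\pi_1$ \emph{stale} if its input is not flagged and its surplus under $P_1$ exceeds $t+2+\theta$. The expected number of stale steps is at most $8n/\theta=r/2$. Condition on there being at most $r$ of them, an event of probability at least $1/2$.

Let $R$ consist of $x_j$ and the inputs of the stale steps. It is disjoint from the support of $\tau$ with respect to $S'$. Draw a set $N^*$ that contains $R$, avoids this support, and contains every other element of $\X$ independently with probability $1/q$. Call the resulting law $P_2$. Let $Q^*$ be the law of a set that contains each element of $\X$ independently with probability $1/q$. Then
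\begin{equation}
\label{eq:flags}
    P_2\le2\,q^{r+1}(1-1/q)^{-q}\,(P_1\times Q^*)\le2^{\gamma k/2}\,(P_1\times Q^*).
\end{equation}
Put $N'=N\cup N^*$, and let $f'$ be $f$ with its value at $x_j$ redrawn uniformly. We check that $(f',\tau,N',\pi_1)$ is the required history. Its public data is a function of $(z_1,N^*)$.
\begin{itemize}
\item \textbf{(Planted)} We conditioned on events of total probability at least $1/(8q^2)$. The pair $(f',\tau)$ determines $f=f'[x_j\to y_j]$, and redrawing contributes a factor $2^{-n}$. So the law of $(f',\tau)$ is at most $P_{S'}/\alpha'$.
\item \textbf{(Intact)} The input $x_j$ is flagged, $N'$ avoids the new support, and $\pi_1$ stops at the first hit.
\item \textbf{(Hidden)} Combine \eqref{eq:guess}, \eqref{eq:gain} and \eqref{eq:flags}, using $64q^2\le2^{\gamma k}$.
\item \textbf{(Fresh)} Every step with input outside $N'$ had surplus at most $t+2+\theta$ under $P_1$. Apply Lemma~\ref{lem:change} to \eqref{eq:flags}, writing $(z_1,N^*)$ first and then $\pi_1$ in each direction. As in Step~3, inequality \eqref{eq:split} at level $t+2+\theta$ and Remark~\ref{rmk:forget} give $\E_{P_2}\exc_{t+4+\theta}(\pi_1)\le2\cdot\gamma k/2$. By (iii), $\wt(\pi_1)\le2^{t+5}$. Finally, $t+5+\theta\le t'$. \qedhere
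\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
A run of $G$ on a random function, with no flags and no steps, is an $(\emptyset,1,0,0)$-history. Repeat the following. If the current pattern has a stable test of value greater than $\alpha/40$, stop. Otherwise apply Lemma~\ref{lem:probe} and then Lemma~\ref{lem:extend}.

A round that adds a position of length $n$ divides $\alpha$ by at most $32q^2$. It increases $h-\ell(S)$ by at least
\[
    (1-2c)n-36\gamma k-3\ge\gamma n.
\]
By \eqref{eq:ceiling}, every history we reach has $\|S\|\le s/\gamma$. It therefore has $t\le200s\log q/(\gamma^2k)\le\gamma k$, so Lemma~\ref{lem:extend} remains applicable. Since $\|S\|$ grows in each round, the process stops. At that point $\alpha\ge(32q^2)^{-|S|}$.
\end{proof}

\section{Oracles From Stable Tests}

In this section we turn the test of Theorem~\ref{thm:tests} into an attack, first on one generator and then on all of them.

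\subsection{Attacking One Generator}
\label{sec:finite}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lceil(10+1/\gamma)s\rceil$ and $q_*=qm$. Let $G_*$ iterate $G$ for $m$ rounds and output the extra bit from each round. We use Sections~\ref{sec:framework} and~\ref{sec:tests} with $q_*$ in place of $q$, which is allowed because $\log q_*=O(\log q)$.

A \emph{table} $\lambda$ lists the values of a function on all inputs shorter than $k$. Answer the short calls of $G_*$ from $\lambda$, and answer repeated calls from memory. Theorem~\ref{thm:tests} gives a pattern $S_\lambda$ and a stable test $b_\lambda$ for the resulting algorithm. Note that $|S_\lambda|\le s/(\gamma k)$.

\paragraph{The oracles.}
Draw the following independently:
\begin{itemize}
\item a uniform function $f_0\in\F$;
\item a uniform prefix $a_{j,n}\in\bits^{n-\ell(n)}$ for each $j\in[q_*]$ and $n\in[k,q_*]$;
\item for each $x\in\X$, a uniform suffix in $\bits^{\ell(|x|)}$ and a color, which equals each $j\in[q_*]$ with probability $1/(2q_*^2)$ and is $0$ otherwise;
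\item a uniform threshold $\xi_{\lambda,w}\in[0,1]$ for each table $\lambda$ and each $w\in\bits^m$.
\end{itemize}
If $x\in\X$ has color $0$, let $f(x)=f_0(x)$. If it has color $j\ne0$, let $f(x)$ be $a_{j,|x|}$ followed by the suffix of $x$. Outside $\X$, let $f$ be uniformly random and independent of everything else. Define
\[
    B(\lambda,w)=1\iff\xi_{\lambda,w}<b_\lambda\bigl(f_0,\,(w,(a_{j,n_j})_{j\in S_\lambda})\bigr).
\]

\paragraph{The generator is not pseudorandom.}
Fix any value of the true table $\lambda$, and write $S=S_\lambda$. Take a pair $(f_0,\tau)$ with positive mass under $P_S$. Given $f_0$, consider the event that the run of $G_*^f$ on a random seed is $\tau$, each call $j\in S$ has color $j$, and all other calls have color $0$. Its probability is at least $\frac12(2q_*^2)^{-|S|}2^{-s-\|S\|}$. On this event, $B$ evaluates its test at $(f_0,u_S(\tau))$. Summing over pairs, $B(\lambda,\cdot)$ accepts the output of $G_*^f$ with probability at least
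\[
    \eta=\tfrac1{80}\,(64q_*^4)^{-s/(\gamma k)}.
\]
For large $C$ we have $\eta\ge2^{-s-7}$. Since tests vanish on dead states, $B(\lambda,\cdot)$ accepts a uniform string with probability at most $2^{s+\ell(S)-m}\le2^{-9s}\le\eta/2$. The usual hybrid argument now gives a distinguisher for $G^f$ with advantage $\eta/(2m)\ge q^{-Cs/k}$.

\paragraph{The function is one-way.}
Let the inverter also query $f$ at its answer, and put $\beta=(T+1)2^{-cn}$. We treat $n\in[k,q_*]$. At other lengths the same argument applies, with no colors and with $B$ unaffected.

We first show that one random input can be reprogrammed. Let $x\in\bits^n$ be uniform. Set $f_0(x)$ to a value $y$, and change the color and suffix of $x$ in any way. Assume that $y$ and the inverter's input are independent of $x$ and of the thresholds. Consider the run with the unchanged oracles, which is independent of $x$. A query to $f$ equals $x$ with probability at most $2^{-n}$. A new query to $B$ has an unused threshold, so by stability the change affects its answer with probability at most $2^{-cn}$. Thus, except with probability $\beta$, the changed and unchanged runs coincide and do not query $x$.

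Apply this to the challenge input, redrawing its value under $f_0$, its color and its suffix. At a cost of $\beta$, the challenge $y$ becomes independent of $f_0$, the colors, the suffixes and the thresholds. So fix $y$ and the prefixes. Since $B$ ignores suffixes, the inverter queries a preimage of $y$ with nonzero color with probability at most $(T+1)2^{-\ell(n)}\le\beta$. It queries a preimage of color $0$ with probability at most
\[
    \sum_{x\in\bits^n}2^{-n}\Pr[x\text{ is queried}\mid f_0(x)=y].
\]
This is the probability of querying a random $x$ after it has been reprogrammed to $y$, which is at most $\beta$. The total is $3\beta\le6T2^{-cn}$.
\end{proof}

\begin{remark}
\label{rmk:independent}
The values of $f$ outside $\X$ are independent of $B$ and of the values on $\X$. The bound on the advantage, and the bound on inversion at lengths in $[k,q_*]$, hold for each fixed value of the true table.
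\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:seed}]
Suppose $s\log q\le\delta n\min\{n,\log(1/\eps)\}$ for a small constant $\delta$. Since $s\ge n$, we have $q\le2^{\delta n}$ and $\eps\le2^{-1/\delta}$. Apply Theorem~\ref{thm:main} with $c=0.45$ and $k=n$. The average advantage is at least $\eta=q^{-Cs/n}\ge\max\{2\eps,2^{-n/100}\}$. With probability at least $\eta/2$ over the oracles and the distinguisher's coins, the advantage is at least $\eps$. The reduction thus inverts $f$ with probability at least $\eta/(2T)$, using $O(Tq^2)$ queries to $f$ and $B$. Since $T\le2^{n/5}$, this contradicts one-wayness.
\end{proof}

\subsection{Attacking All Generators}
\label{sec:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $c<c_1<1/2$. List the polynomial-time oracle generators so that each appears infinitely often, and list all oracle algorithms. Let $H_n$ be the following condition: for every $T\le2^{cn}$, each of the first $n$ algorithms, stopped after $T$ steps, inverts $f$ at length $n$ with probability at most $T2^{-cn}$. For large $n$, it depends only on the oracles at lengths up to $2^{cn}$.

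We fix $(f,B)$ in stages, keeping an invariant. The oracles are fixed up to some length, and if they are extended by a uniformly random $f$ and by $B=0$, then with positive probability $H_n$ holds for all $n\ge n_0$. By Lemma~\ref{lem:tail}, this is true at the start for a suitable $n_0$.

Consider the stage for a generator $G$, and let $\rho>0$ be the probability in the invariant. Let $s$ be very large, and let $q=\poly(s)\ge s$ bound the running time of $G$. Put $k=\lceil A\sqrt{s\log q}\rceil$. For a large constant $A$, Theorem~\ref{thm:main} applies with exponent $c_1$ and gives advantage $\eta\ge2^{-(c_1-c)k/2}$. Hard-wire the fixed part of $B$ into $G$, and extend the oracles as in the proof of that theorem. The new entries of $B$ have length exponential in $k$, so $G$ cannot query them.

The conditions $H_n$ with $2^{cn}<k$ depend only on lengths below $k$. They hold together with probability at least $\rho$. Given any values at these lengths, the distinguisher has advantage at least $\eta/2$ with probability at least $\eta/2$, by Remark~\ref{rmk:independent}. The other conditions are unlikely to fail:
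\begin{itemize}
\item For $n\in[k,q_*]$, use one-wayness and Markov's inequality, with $T$ rounded to a power of two. The total failure probability is at most $\poly(q)\,2^{-(c_1-c)k}$.
\item For any other $n$ with $2^{cn}\ge k$, the function $f$ at length $n$ is uniform and independent of the rest. By Lemma~\ref{lem:tail}, the total failure probability is at most the sum of $n2^n2^{-2^{n/2}}$ over these $n$, which is at most $2^{-k}$.
\end{itemize}
For large $s$, these add up to less than $\rho\eta/2$. So with positive probability the attack succeeds and every $H_n$ holds. Fix the oracles up to the longest length used in this stage so that the attack succeeds and the invariant is kept.

Each $H_n$ depends on a finite part of the oracles, so it holds in the limit. Each generator is attacked at infinitely many seed lengths, in time $2^{O(k)}$ and with advantage $2^{-O(k)}$.
\end{proof}

\section{Matching Generators}
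\label{sec:upper}

In this section we prove the two positive results.

\subsection{The Optimal Seed Length}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\zeta>0$ be a constant that is small in terms of $c$. Put
\[
    d=\lceil\zeta n\rceil,\qquad K=\lceil1/\zeta\rceil,\qquad
    \beta=\lceil n^{1/(8K)}\rceil,\qquad r=\lceil n/\log n\rceil.
\]

\paragraph{Parameters.}
Let $\mu$ be the law of $f(x)$ for uniform $x\in\bits^n$. Since a random guess inverts $f$ with probability $\sum_y\mu(y)^2$, this sum is $2^{-\Omega(n)}$. Let $\rho_i=\mu\{y:\mu(y)\ge2^{-id}\}$, so that $\rho_0=0$ and $\rho_K=1$. Take the largest $i\in[K]$ with $\rho_{i-1}\le\rho_i/\be^{}\!ta^3$, that is, with $\beta^3\rho_{i-1}\le\rho_i$. Then $\rho_i\ge\beta^{-3K}$. Choose a power $L$ of $\beta$ with $\beta\le L\rho_i\le\beta^2$, and note that $L=O(\sqrt n)$.

Let $\theta=\min\{id,n\}$. Call $y$ \emph{heavy} if $\mu(y)\ge2^{-\theta}$, and \emph{too heavy} if $\mu(y)\ge2^{-(i-1)d}$.

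There are $O(1)$ possible pairs $(i,L)$, and we may assume that the right one is known. Otherwise, as in \cite{HILL99}, run every candidate generator on its own seed, iterate each until its output is longer than all the seeds together, and XOR the results.

\paragraph{Construction.}
The \emph{keys} are hash functions $h_1,\dots,h_{L-1}:\bits^n\to\bits^n$, a hash function $g$ from $n$ bits to $n-\theta$ bits, a $3d\times n$ Toeplitz matrix $R$, and a hash function $\mathrm{Ext}$ with $rn+1$ output bits. Define $y_1(x)=f(x)$ and $y_{a+1}(x)=f(h_a(y_a(x)))$. The seed consists of the keys and $x_1,\dots,x_r\in\bits^n$. The output consists of the keys and
\[
    \mathrm{Ext}\Bigl(\bigl(y_L(x_l),\,g(x_l),\,Rx_l\bigr)_{l\in[r]}\Bigr).
\]
The seed has length $O(Ln+rn)=O(n^2/\log n)$.

We will use one fact repeatedly. For independent uniform $x$ and $x'$, the two sequences $y_a(x)$ and $y_a(x')$ consist of independent samples from $\mu$, up to and including the first index at which they coincide.

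\paragraph{Most copies are good.}
Call $x$ \emph{good} if some $y_a(x)$ is heavy and none is too heavy. Over $x$ and the keys, this fails with probability at most $e^{-\beta}+1/\beta\le2/\beta$. By the fact above, the fraction of bad $x$ has variance at most $L\sum_y\mu(y)^2$ over the keys. So it is at most $3/\beta$ except with probability $2^{-\Omega(n)}$. Let $I=\{l:x_l\text{ is good}\}$. Then $|I|\ge(1-\zeta/8)r$ except with probability
\[
    2^{-\Omega(n)}+2^r(3/\beta)^{\zeta r/8}=2^{-\Omega(n)}.
\]

\paragraph{An ideal output is nearly uniform.}
In the \emph{ideal} output, $Rx_l$ is replaced by an independent uniform string for each $l\in I$. Summing over the first index of coincidence,
\[
    \Pr[x,x'\text{ are good},\ y_L(x)=y_L(x'),\ g(x)=g(x')]
    \le2^{-n}+L\,2^{d-\theta}\,2^{\theta-n}.
\]
So for all but a $2^{-\Omega(n)}$ fraction of the choices of $g$ and the $h_a$, this probability is at most $2^{2d-n}$. Fix such a choice, fix $R$, and restrict to one value of $I$ with $|I|\ge(1-\zeta/8)r$. The measure $\nu$ of the ideal input to $\mathrm{Ext}$ then satisfies
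\[
    \sum_z\nu(z)^2\le2^{-(n+d)|I|}\le2^{-(1+\zeta/2)rn}.
\]
By Lemma~\ref{lem:lhl} and a sum over the at most $2^r$ values of $I$, the ideal output is $2^{-\Omega(n)}$-close to uniform.

\paragraph{The real and ideal outputs are indistinguishable.}
Suppose an algorithm distinguishes them in time $2^{\zeta n}$ with advantage $2^{-\zeta n}$. Split according to $I$, and replace the strings $Rx_l$ one at a time. For some value of $I$ and some $l\in I$, one replacement contributes $2^{-O(\zeta n)}$ to the advantage. Hence, with probability $2^{-O(\zeta n)}$ over the part of the seed other than $R$, the string $x_l$ is good and the test distinguishes $(R,Rx_l)$ from uniform with advantage $2^{-O(\zeta n)}$.

Guess $I$ and $l$, sample the other copies, and apply Lemma~\ref{lem:gl}. This gives an algorithm that receives $g$, the $h_a$, $g(x)$ and $y_L(x)$, and runs in time $2^{O(\zeta n)}$. With probability $2^{-O(\zeta n)}$, the string $x$ is good and the algorithm outputs it. For some $a\in[L]$, the same holds jointly with the event that $a$ is the first heavy index of $x$.

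Let $\nu_1$ be the measure of $(h_1,\dots,h_{L-1},g,g(x),y_a(x))$ restricted to that event. Let $\nu_0$ be the product law with random hash functions, a uniform string in place of $g(x)$, and $y\sim\mu$. Then
\[
    \sum\frac{\nu_1^2}{\nu_0}
    =2^{n-\theta}\,\E\left[\frac{\mathbf 1[a\text{ is the first heavy index of }x\text{ and }x',\ y_a(x)=y_a(x'),\ g(x)=g(x')]}{\mu(y_a(x))}\right]\le L+1.
\]
For the inequality, note that $1/\mu(y_a(x))\le2^\theta$ on this event. The case $x=x'$ therefore contributes at most $1$. When $x\ne x'$, the collision under $g$ cancels the factor $2^{n-\theta}$. A first coincidence at a given index before $a$ is at a value that is not heavy, so it has probability at most $2^{-\theta}$ and contributes at most $1$. A first coincidence at $a$ contributes at most $\sum_y\mu(y)^2/\mu(y)=1$.

The value $y_L(x)$ can be computed from $y_a(x)$, and any $x'$ with $y_a(x')=y$ yields a preimage of $y$. By Cauchy--Schwarz, the algorithm finds such an $x'$ with probability $2^{-O(\zeta n)}$ under $\nu_0$ as well. An inverter can guess $a$ and sample $\nu_0$ around its challenge. All constants in $O(\zeta n)$ are absolute, so for small $\zeta$ this contradicts hardness.
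\end{proof}

\subsection{Hardness Above One Half}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $d=\lfloor n/2\rfloor+1$, and let $h_1,h_2$ hash $n$ bits to $d$ bits. Define
\[
    G(x,h_1,h_2)=\bigl(h_1,\,h_2,\,h_1(f(x)),\,h_2(x)\bigr),
\]
truncated so that it stretches by one bit. Let $D$ accept this output with probability at least $\eps$ more than a uniform string. If $f(x)$ has collision probability at least $\eps^22^{-d}$, a random guess is the required inverter.

Otherwise $(h_1,h_1(f(x)))$ is $\eps/2$-close to uniform by Lemma~\ref{lem:lhl}. Given $y=f(x)$, draw $h_1$ and define
\[
    A(x')=\E_{h_2,z}\bigl[D(h_1,h_2,h_1(y),h_2(x'))-D(h_1,h_2,h_1(y),z)\bigr],
\]
where $z$ is uniform. Then $A(x)\ge\eps/4$ with probability at least $\eps/4$. Lemma~\ref{lem:lhl}, applied to the uniform distribution on $\{x':A(x')\ge\eps/8\}$, shows that this set has at most $16\cdot2^d/\eps^2$ elements.

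Sample $O(n/\eps^2)$ functions $h_2$, and query $D$ on all $2^d$ values of $z$ for each. With probability at least $1/2$, this estimates every $A(x')$ within $\eps/16$. Now query $f$ on up to $16\cdot2^d/\eps^2$ strings whose estimate is at least $3\eps/16$. In total we make $O(n2^d/\eps^2)$ queries and succeed with probability at least $\eps/8$.

If Theorem~\ref{thm:main} held for some $c>1/2$, then with $k=n$ it would break this generator with advantage $1/\poly(n)$. One of the two inverters would then violate its one-wayness bound.
\end{proof}

\appendix
\section{Additional Calculations}
\label{sec:calc}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
For $\rho>0$, the quantity $\log\rho-(1-1/\rho)\log e$ is nonnegative and is at least $\log\rho-2$. Since $\E_P[1/\rho_i]\le1$, it follows that $\E_P(\log\rho_i-2)_+\le\E_P\log\rho_i$. Every partial sum of $\sum_i\log\rho_i$ is the logarithm of the likelihood ratio of a prefix, and so is at most $K$.
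\end{proof}

The last lemma is a standard tail bound for inverting a random function.

\begin{lemma}
\label{lem:tail}
Let $c<1/2$, let $n$ be large, and let $1\le T\le2^{cn}$. Fix an algorithm that makes $T$ queries to a uniformly random $f:\bits^n\to\bits^n$, and let $\sigma(f)$ be its probability of inverting $f$. Then $\Pr_f[\sigma(f)>T2^{-cn}]\le2^{-2^{n/2}}$.
\end{lemma}

\begin{proof}
Run the algorithm on $M=\lceil2^{n/2}\rceil$ independent challenges, sampling $f$ lazily. Let it query its answer, and reveal each challenge input after its run. At most $K=M(T+2)\le2^{n-1}$ values of $f$ are ever known.

Condition on the earlier runs. The next challenge has a known input or a known output with probability at most $2K2^{-n}$. Otherwise the algorithm queries the challenge input or a new preimage with probability at most $3(T+1)2^{-n}$. Hence $\E[\sigma(f)^M]\le(15MT2^{-n})^M$. By Markov's inequality, the probability in the statement is at most $(15M2^{-(1-c)n})^M\le2^{-M}$.
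\end{proof}

\end{document}
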